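# Proximity and rounding in convex mixed-integer programming via the generating constant of the recession cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the distance from a point of a convex set to the nearest mixed-integer point of that set. For $m$ integer variables and a regular recession cone of wideness $\Psi$, Kocuk and Morán bounded this distance by $\frac{\sqrt m}{2}(1+1/\Psi)$. We replace $1/\Psi$ by the generating constant $\kappa$ of the cone, which is never larger and can be smaller by a factor $\sqrt m$. The cone only has to be closed and convex, with a full-dimensional projection onto the integer variables. From a recent covering theorem of Wang and Xue we deduce the bound $5.3\,\kappa\sqrt m$, which has optimal order. Our two main results, proved without that theorem, show that a shift followed by rounding attains this order up to logarithmic factors. First, for a shift depending only on the cone, some up-or-down rounding is feasible within distance $O(\kappa\log(4\kappa)\sqrt m)$. Second, a shift obtained from one sampled convex program makes independent randomized rounding feasible, with constant probability, within distance $O(\kappa\sqrt m\log 2m)$. For self-dual cones we obtain $O(\sqrt m)$ and $O(\sqrt{m\log 2m})$, respectively. Both orders are optimal for these types of rounding.

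**Keywords** mixed-integer programming · conic programming · proximity · integrality gap · randomized rounding

**Mathematics Subject Classification (2020)** 90C11 · 90C25 · 52A40

## 1 Introduction

Let $\mathcal S\subseteq\mathbb R^n$ be a nonempty convex set, $\alpha\in\mathbb R^n$, and $\mathbb M=\mathbb Z^m\times\mathbb R^{n-m}$ with $1\le m\le n$. Consider the convex mixed-integer program (MIP)
$$\inf\{\alpha^Tx:x\in\mathcal S\cap\mathbb M\}\tag{1}$$
and its continuous relaxation
$$\inf\{\alpha^Tx:x\in\mathcal S\}.\tag{2}$$
Two quantities compare these problems.

- **Proximity**: for $\hat x\in\mathcal S$, $\mathbf{Prox}_{\hat x}(\mathcal S)$ is the Euclidean distance from $\hat x$ to $\mathcal S\cap\mathbb M$.
- **Integrality gap**: when (2) is finite, $\mathbf{IG}(\mathcal S)$ is the value of (1) minus the value of (2).

For rational polyhedra that meet $\mathbb M$, both have bounds independent of the right-hand side [4, 11]. Kocuk and Morán obtained a bound of this kind for nonlinear sets. It uses the *wideness* $\Psi$ of a cone, which is the largest $r\le1$ such that the cone contains a ball of radius $r$ centered at a unit vector.

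**Theorem 1 ([9, Theorem 2])** *If the recession cone of $\mathcal S$ is regular (closed, pointed and full-dimensional) with wideness $\Psi$, then $\mathbf{Prox}_{\hat x}(\mathcal S)\le\frac{\sqrt m}{2}\left(1+\frac1\Psi\right)$ for all $\hat x\in\mathcal S$.*

The proof shifts $\hat x$ by a fixed recession vector and rounds. The shift must absorb every error in a ball, and this can be wasteful. For a rotated orthant with $m=n$ the bound has order $n$, while the correct order is $\sqrt n$.

We use instead the *generating constant* $\kappa$. When $m=n$, it is the least number such that every unit vector is a difference of two vectors of the cone of norm at most $\kappa$. We always have $\kappa\le\frac12(1+1/\Psi)$, and $\kappa\le1$ for self-dual cones. Constants of this type are classical for ordered normed spaces [2, 7].

Our results assume that the recession cone contains a closed convex cone whose projection onto the integer variables is full-dimensional, and $\kappa$ refers to that cone. They are as follows.

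- **Examples**: In Section 3, we show that $\kappa$ can be smaller than $1/\Psi$ by a factor $\sqrt n$, and we prove lower bounds.
- **A bound of optimal order**: In Section 4, we prove $\mathbf{Prox}_{\hat x}(\mathcal S)\le5.3\,\kappa\sqrt m$ (Theorem 2).
- **Structural results**: In Section 5, we show that a convex body of large minimal width can absorb typical rounding errors, even if it contains no large ball.
- **Up-or-down rounding**: In Section 6.1, we find a shift depending only on the cone after which some up-or-down rounding is feasible within distance $O(\kappa\log(4\kappa)\sqrt m)$ (Theorem 3). This is an existence result. It also covers discrete variables with irregular gaps of length at most one.
- **An algorithm**: In Section 6.2, we give a randomized procedure that solves two convex programs over the cone. With constant probability, it returns a feasible point within distance $O(\kappa\sqrt m\log2m)$, and within $O(\sqrt{m\log 2m})$ if $\kappa$ is bounded (Theorem 4).

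**Remark 1** Two recent developments are the closest earlier work.

- **Subspace flatness.** Improving on Reis and Rothvoss [14], Wang and Xue [18] bounded the covering radius of a convex body by the volumes of its projections. Once $\kappa$ is identified, Theorem 2 is a short consequence of their estimate. That estimate is an existence statement about lattices, and supplies neither a common shift nor a rounding procedure. Theorems 3 and 4 do not use it.
- **Vector balancing.** Guo, Fang and Lu [6], building on [16], proved the Komlós conjecture using distributions that are nearly invariant under translations. Theorem 3 uses the version of their principle due to Karingula and Lovett [8]. Our contribution there is to construct such a distribution for a general cone.

## 2 Preliminaries

### 2.1 Definitions and notation

We write $|\cdot|$ for the Euclidean norm, $B^k$ for the unit ball of $\mathbb R^k$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The map $\pi:\mathbb R^n\to\mathbb R^m$ selects the integer coordinates. The nearest-point map onto a closed convex set $T$ is $\Pi_T$, and $\mathbf K_*$ is the dual of a cone $\mathbf K$. The letter $g$ denotes a standard Gaussian vector, with law $\gamma$. The letter $C$ denotes an absolute constant that may change between occurrences.

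### 2.2 The generating constant

**Assumption 1** *$\mathbf K\subseteq\mathbb R^n$ is a closed convex cone, $\mathcal S+\mathbf K\subseteq\mathcal S$, and $\pi\mathbf K$ is full-dimensional in $\mathbb R^m$.*

The last condition cannot be dropped. If $\pi\mathbf K$ lies in a hyperplane $H$ and $\pi\hat x\notin\mathbb Z^m+H$, then $\hat x+\mathbf K$ misses $\mathbb M$. When $\mathbf K$ itself is not full-dimensional, we read $1/\Psi$ as $+\infty$.

**Definition 1** *The generating constant of $\mathbf K$ is*
$$\kappa=\min\{t>0:\ B^m\subseteq\pi(\mathbf K\cap tB^n)-\pi(\mathbf K\cap tB^n)\}.$$

The minimum exists because $\pi(\mathbf K\cap B^n)$ is a convex body. Throughout, we put $V=\pi(\mathbf K\cap\kappa B^n)$. Then
$$0\in V\subseteq\kappa B^m,\qquad B^m\subseteq V-V,\qquad\kappa\ge\tfrac12.\tag{3}$$
Moreover, for $\hat x\in\mathcal S$ and $s\ge0$,
$$z-\pi\hat x\in sV\ \Longrightarrow\ \text{some }x'\in\mathcal S\text{ has }\pi x'=z\text{ and }|x'-\hat x|\le s\kappa.\tag{4}$$

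**Lemma 1**

*(i) $\kappa\le\frac12(1+1/\Psi)$.*

*(ii) If $\mathbf K_*\subseteq\mathbf K$, then $\kappa\le1$.*

*(iii) Let $\mathbf K=\{x:Ax\in\mathbf K'\}$, where $\mathbf K'$ is a closed convex cone containing its dual and $A$ has full row rank. Then $\kappa\le\|A\|\|A^+\|$, where $A^+$ is the pseudoinverse.*

*Proof* Let $u\in B^n$. For (i), take a unit vector $d$ with $d+\Psi B^n\subseteq\mathbf K$. The two vectors $d/(2\Psi)\pm u/2$ lie in $\mathbf K$ and differ by $u$.

For (ii), Moreau's decomposition gives $u=a-b$ with $a\in\mathbf K$, $b\in\mathbf K_*$ and $a\perp b$.

For (iii), write $u=u_0+u_1$ with $u_0\in\ker A$ and $u_1\perp\ker A$. Decompose $Au_1=a-b$ in $\mathbf K'$ as in (ii). The vectors $A^+a+u_0/2$ and $A^+b-u_0/2$ lie in $\mathbf K$ and differ by $u$. Their squared norms are at most $\|A\|^2\|A^+\|^2|u_1|^2+|u_0|^2/4\le\|A\|^2\|A^+\|^2$. □

### 2.3 Results from the literature

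**Fact 1 ([18, Theorem 1.2])** *Let $T\subseteq\mathbb R^m$ be a convex body. Put*
$$r_k=\max_P\left(\frac{\det(P\mathbb Z^m)}{k!\,\mathrm{vol}_k(PT)}\right)^{1/k},$$
*where $P$ ranges over the rank-$k$ orthogonal projections for which $P\mathbb Z^m$ is a lattice. Then $sT+\mathbb Z^m=\mathbb R^m$ whenever $s\ge\max_kr_k+\sum_{d=1}^m\max_{k\ge d}r_k$.*

**Fact 2 ([17])** *If $T$ is closed and $\gamma(T)>0$, then $\mathbb E\,\mathrm{dist}(g,T)^2\le2\ln(1/\gamma(T))$.*

This is Talagrand's transportation inequality, applied to $\gamma$ conditioned on $T$.

**Fact 3 ([8, Lemma 1.4])** *Let $Y$ be a finitely supported random vector with $d_{TV}(Y,Y+6v_i)\le1/3$ for $i=1,\dots,k$, where $d_{TV}$ is the total variation distance between the laws. Then $\mathbb EY+\sum_i\varepsilon_iv_i\in\mathrm{conv}(\mathrm{supp}\,Y)$ for some $\varepsilon\in\{-1,1\}^k$.*

## 3 Illustrative examples

In this section $m=n$, and $\mathbf 1$ is the all-ones vector.

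### 3.1 Wideness can overestimate proximity

**Example 1** The orthant has $\Psi=1/\sqrt n$. A product of $r$ Lorentz cones, each of dimension at least two, has $\Psi=1/\sqrt{2r}$. The cone of $k\times k$ positive semidefinite matrices, with the Frobenius norm, has $\Psi=1/\sqrt k$. For rotations of these cones, Theorem 1 gives bounds of order $n$, $\sqrt{nr}$ and $n^{3/4}$, respectively. All of them are self-dual, so $\kappa\le1$ and Theorem 2 below gives $5.3\sqrt n$.

### 3.2 Lower bounds

**Example 2** Let $\hat x=\frac12\mathbf 1$ and $\mathcal S=\hat x+\mathbf K$. For every cone, $\mathbf{Prox}_{\hat x}(\mathcal S)\ge\sqrt n/2$.

Now let $n\ge2$, $0<s<1$, and
$$\mathbf K=\{x:x_n\ge0,\ |(x_1,\dots,x_{n-1})|\le s|x|\}.$$
Here $\Psi=s$ and $1/(2s)\le\kappa\le1/s$. For any integer point $z$, the first $n-1$ coordinates of $z-\hat x$ have norm at least $\sqrt{n-1}/2$. Hence
$$\mathbf{Prox}_{\hat x}(\mathcal S)\ge\frac{\sqrt{n-1}}{2s}\ge\frac{\kappa\sqrt{n-1}}{2}.$$

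*Independent rounding* [13] rounds each coordinate up with probability equal to its fractional part, and down otherwise. The next example shows that it must lose a factor $\sqrt{\log n}$, even for a self-dual cone.

**Example 3** Let $r$ be a power of two and $n=r2^{r+1}$. Let $h_1,\dots,h_n$ be the rows of a block-diagonal matrix whose $2^{r+1}$ blocks are orthogonal $r\times r$ matrices with entries $\pm1/\sqrt r$. The cone $\mathbf K=\{x:h_i^Tx\ge0\text{ for all }i\}$ is self-dual. Suppose that a shift $p$ has the following property: for every $\hat x$, independent rounding of $\hat x+p$ lands in $\hat x+\mathbf K$ with probability at least $1/2$.

Take $\hat x=\frac12\mathbf 1-p$, so that the rounding error is uniform on $\{\pm\frac12\}^n$. A block containing a row with $h_i^Tp<\sqrt r/2$ is violated with probability at least $2^{-r}$. The blocks are independent, so fewer than $2^r$ of them contain such a row. The remaining blocks give $|p|^2\ge2^rr^2/4=nr/8$. Since $\log_2n\le2r$, every rounded point is at distance at least $\frac14\sqrt{n\log_2n}-\frac12\sqrt n$ from $\hat x$.

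## 4 A proximity result for general convex MIPs

**Theorem 2** *Under Assumption 1, $\mathbf{Prox}_{\hat x}(\mathcal S)\le5.3\,\kappa\sqrt m$ for every $\hat x\in\mathcal S$. If (2) is finite, then $\mathbf{IG}(\mathcal S)\le5.3\,|\alpha|\,\kappa\sqrt m$.*

*Proof* We apply Fact 1 to $V$. Let $P$ be one of the rank-$k$ projections appearing there. The lattice $P\mathbb Z^m$ contains $k$ independent vectors $Pe_i$ of norm at most one, so its determinant is at most one.

By (3), $PV-PV$ contains a $k$-dimensional unit ball. The Rogers–Shephard inequality [15] states that $\mathrm{vol}_k(T-T)\le\binom{2k}{k}\mathrm{vol}_k(T)$ for every $k$-dimensional convex body $T$. Hence $\mathrm{vol}_k(PV)\ge4^{-k}\mathrm{vol}_k(B^k)$. Stirling's bounds give $k!\,\mathrm{vol}_k(B^k)\ge(2.31\,k)^{k/2}$, and so $r_k\le2.64/\sqrt k$.

Since $1+\sum_{d=1}^md^{-1/2}\le2\sqrt m$, we obtain $5.3\sqrt m\,V+\mathbb Z^m=\mathbb R^m$. Thus $z-\pi\hat x\in5.3\sqrt m\,V$ for some $z\in\mathbb Z^m$, and (4) proves the first claim. For the second, apply the first claim and the Cauchy–Schwarz inequality along a minimizing sequence of (2). □

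By Example 2, the order of the proximity bound is optimal. By Lemma 1(i), the bound is never more than $5.3$ times that of Theorem 1.

## 5 Structural results for bodies of large width

This section uses only that $V$ is a convex body satisfying (3).

### 5.1 Translates close to a Gaussian vector

**Lemma 2** *For any $u_1,\dots,u_N\in\mathbb R^m$, the set $\mathrm{conv}\{\pm u_1,\dots,\pm u_N\}$ lies in a translate of $2\left(\sum_l|u_l|^2\right)^{1/2}V$.*

*Proof* For $\varepsilon\in\{-1,1\}^N$, put $v_\varepsilon=\sum_l\varepsilon_lu_l$. By (3), the segment $[-v_\varepsilon,v_\varepsilon]$ lies in $q_\varepsilon+2|v_\varepsilon|V$ for some $q_\varepsilon$. Averaging over uniform $\varepsilon$ gives
$$\pm u_l=\mathbb E[\pm\varepsilon_lv_\varepsilon]\in\mathbb Eq_\varepsilon+2(\mathbb E|v_\varepsilon|)V.$$
Finally, $(\mathbb E|v_\varepsilon|)^2\le\sum_l|u_l|^2$. □

The translate in Lemma 2 depends on the points. We remove this dependence by a random translation, as in the proof of the Rogers–Shephard inequality.

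**Proposition 1** *For every integer $j\ge0$, some translate $T_j$ of $16j\sqrt m\,V$ satisfies $\mathbb E\,\mathrm{dist}(g,T_j)^2\le2^{-j}m$.*

*Proof* Take $T_0=\{0\}$. Given $T_j$, let $N=6\cdot2^j$ and $s=8\sqrt m$. Draw independent Gaussian vectors $g_1,\dots,g_N$ and put $u_l=g_l-\Pi_{T_j}g_l$. By Markov's inequality, $\sum_l|u_l|^2\le12m$ with probability at least $1/2$.

On this event, Lemma 2 gives $q$ with $\{0,u_1,\dots,u_N\}\subseteq q+sV$. In particular $q\in-sV$, so $q-sV$ is a subset of $-2sV$ of relative volume $2^{-m}$. Every $q'\in q-sV$ satisfies $q+sV\subseteq q'+2sV$, and hence $g_l\in T_j+q'+2sV$ for all $l$.

Now choose $q'$ uniformly in $-2sV$, independently of the $g_l$. We have shown that
$$\mathbb E_{q'}\left[\gamma(T_j+q'+2sV)^N\right]\ge2^{-m-1}.$$
So for some $q'$ the set $T_{j+1}=T_j+q'+2sV$ has Gaussian measure at least $2^{-(m+1)/N}$. By Fact 2,
$$\mathbb E\,\mathrm{dist}(g,T_{j+1})^2\le\frac{2(m+1)\ln2}{6\cdot2^j}\le2^{-j-1}m.\qquad\square$$

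### 5.2 Maps whose derivative has an approximate right inverse

For the rest of the paper, fix
$$j_0=\lceil12+4\log_2\kappa\rceil,\qquad w=(16j_0+3200)\sqrt m\le C\sqrt m\log(4\kappa).$$
Call a pair $(f,L)$ *admissible* if $f:\mathbb R^{2m}\to wV$ is Lipschitz and $L$ is a $2m\times m$ matrix with $\|L\|\le1$. We write $Df$ for the Jacobian of $f$. The next proposition is the main step of the paper.

**Proposition 2** *There is a random admissible pair $(f,L)$, taking finitely many values and independent of $g$, such that*
$$\mathbb E\,|Df(g)Le-e|^2\le\tfrac1{16}|e|^2\qquad\text{for all }e\in\mathbb R^m.\tag{5}$$

*Proof* For an admissible pair, write $\Delta=Df(g)L-I$. We must show that the convex hull of the matrices $\mathbb E\,\Delta^T\Delta$ meets the open convex set of symmetric matrices $Y\prec I/16$. If it does not, separation yields a matrix $A\succeq0$ of trace one such that $\mathbb E\|\Delta A^{1/2}\|_F^2\ge1/16$ for all admissible pairs. We construct a pair that violates this inequality.

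Use orthonormal coordinates in which $A$ is diagonal. Let $P_1$ project onto the coordinates with $A_{ii}<\kappa^2/m$, and let $P_2=I-P_1$.

*Step 1: small eigenvalues.* Write $T=T_{j_0}=q+16j_0\sqrt m\,V$, and put $f_1=\Pi_T-q$. The matrix $H=I-Df_1$ is almost everywhere symmetric with $0\preceq H\preceq I$. Gaussian integration by parts, the Cauchy–Schwarz inequality and Proposition 1 give
$$\mathbb E\operatorname{tr}H(g)=\mathbb E\,g^T(g-\Pi_Tg)\le2^{-j_0/2}m.$$
Therefore
$$\mathbb E\|H(g)P_1A^{1/2}\|_F^2\le\frac{\kappa^2}{m}\,\mathbb E\operatorname{tr}H(g)\le\frac1{64}.\tag{6}$$

*Step 2: large eigenvalues.* For $|u|\le1$, the set $(V-u/2)\cap(V+u/2)$ is nonempty by (3). Let $c(u)$ be its point of least norm. The function $c$ is Borel and even. Put $u(x)=\frac12A^{1/2}P_2x$ and
$$F(x)=\begin{cases}c(u(x))+u(x)/2&\text{if }|u(x)|\le1,\\0&\text{otherwise.}\end{cases}$$
Then $F$ takes values in $V$, so $|F|\le\kappa$. Since $c$ is even,
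$$\mathbb E[F(g)g^T]=\tfrac14A^{1/2}P_2\Lambda,\qquad\text{where }\Lambda=\mathbb E\left[gg^T1_{\{|u(g)|\le1\}}\right].$$
By symmetry under sign changes, $\Lambda$ is diagonal. Also $\Lambda_{ii}\ge1-\mathbb E[g_i^2|u(g)|^2]\ge1/4$.

We damp the nonlinear part of $F$ by Ornstein–Uhlenbeck smoothing, a device familiar from the theory of $K$-convexity [12]. Let $\rho=1/(200\kappa)\le1/100$ and
$$F_\rho(x)=\mathbb E\,F\left(\rho x+\sqrt{1-\rho^2}\,g\right).$$
This map is Lipschitz and takes values in $V$. If $F=\sum_kF^{(k)}$ is the Hermite expansion by degree, then $F_\rho=\sum_k\rho^kF^{(k)}$. Hence $DF_\rho=\frac\rho4A^{1/2}P_2\Lambda+\Xi$, where
$$\mathbb E\|\Xi(g)\|_F^2=\sum_{k\ge2}k\rho^{2k}\,\mathbb E|F^{(k)}(g)|^2\le2\rho^4\kappa^2.$$

Set $R=3200\sqrt m$, $f_2=RF_\rho$ and $L_2=\frac4{\rho R}\Lambda^{-1}A^{-1/2}P_2$, where $A^{-1/2}$ is taken on the range of $P_2$. Then $\|L_2\|\le16\sqrt m/(\rho R\kappa)=1$, and
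$$\mathbb E\|(Df_2(g)L_2-P_2)A^{1/2}\|_F^2=\frac{16}{\rho^2}\,\mathbb E\|\Xi(g)\Lambda^{-1}P_2\|_F^2\le512\rho^2\kappa^2<\frac1{64}.\tag{7}$$

*Step 3: combining the two maps.* Let $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$ and $Le=(P_1e,L_2P_2e)$. This pair is admissible, and
$$\Delta=-HP_1+(Df_2L_2-P_2).$$
The two terms occupy disjoint sets of columns. So (6) and (7) give $\mathbb E\|\Delta A^{1/2}\|_F^2<1/32$, a contradiction. □

### 5.3 Two consequences

**Proposition 3** *There is a random vector $X\in2wV$ with $d_{TV}(X,X+h)\le\frac32|h|$ for all $h\in\mathbb R^m$.*

*Proof* For a random vector $X$, define
$$\tau(X)=\sup\{\mathbb E\,\nabla\varphi(X)^Te:\ |e|=1,\ \varphi\in C_c^1(\mathbb R^m),\ |\varphi|\le1\}.$$
Integrating along a segment gives $d_{TV}(X,X+h)\le\tau(X)|h|/2$. It therefore suffices to achieve $\tau(X)\le3$.

Let $X'\in2wV$ have $\tau(X')<\infty$. Take $(f,L)$ and $g$ from Proposition 2, independently of $X'$, and put $X=X'/2+f(g)$. Again $X\in2wV$. Fix $e$ and $\varphi$ as in the definition of $\tau$, and let $r=e-Df(g)Le$. Integration by parts in $g$ gives
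$$\mathbb E\,\nabla\varphi(X)^Te=\mathbb E[\varphi(X)\,g^TLe]+\mathbb E\,\nabla\varphi(X)^Tr.$$

The first term is at most one. For the second, condition on $(f,L,g)$ and use the test function $x\mapsto\varphi(x/2+f(g))$ for $X'$. This bounds the term by $2\tau(X')\,\mathbb E|r|$, which is at most $\tau(X')/2$ by (5). Thus
$$\tau(X)\le1+\tau(X')/2.$$
Starting from any smooth density supported in $2wV$, finitely many repetitions give $\tau\le3$. □

The next proof compares a martingale with Brownian motion, in the spirit of Eldan and Lehec [5]. It controls the covariance by the trace method of Ahlswede and Winter [1].

**Proposition 4** *For every integer $k\ge1$, some translate $T$ of $\sqrt{5k}\,wV$ satisfies $\mathbb E\,\mathrm{dist}(g,T)^2\le m\exp(-k/5)$.*

*Proof* Take $k$ copies $(f_i,L_i)$ of the pair in Proposition 2 and $k$ standard Brownian motions $\beta^i$ in $\mathbb R^{2m}$, all independent. Let $\mathcal F_t$ be generated by the pairs and by the motions up to time $t$. For $0\le t\le1$, define
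$$M_t=\sum_i\mathbb E[f_i(\beta^i_1)\mid\mathcal F_t],\qquad J^i_t=\mathbb E[Df_i(\beta^i_1)\mid\mathcal F_t],\qquad G_t=\sum_iJ^i_t(J^i_t)^T.$$
Then $M_t\in kwV$ and $dM_t=\sum_iJ^i_t\,d\beta^i_t$.

Fix $i$, $t$ and a unit vector $e$, and write $J=J^i_t$. Jensen's inequality and (5) give $\mathbb E|JL_ie-e|^2\le1/16$. Substitute $v=L_ie/2$ in the identity
$$e^T(I+JJ^T)^{-1}e=\min_v\left(|v|^2+|e-Jv|^2\right).$$
The expectation of the left side is then at most $\frac14+(\frac12+\frac18)^2<\frac23$. Since $\exp(-JJ^T)\preceq(I+JJ^T)^{-1}$, we get $\mathbb E\exp(-JJ^T)\preceq\frac23I$.

The Golden–Thompson inequality states that $\operatorname{tr}\exp(Y+Y')\le\operatorname{tr}(\exp Y\exp Y')$ for symmetric $Y,Y'$. Applying it $k$ times and using independence, we obtain
$$\mathbb E\operatorname{tr}\exp(-G_t)\le m(2/3)^k.\tag{8}$$

Let $\sigma^2=k/5$ and $\psi(t,x)=\mathbb E\,\mathrm{dist}(x+\sigma\sqrt{1-t}\,g,\ kwV)^2$. For $t<1$ we have $0\preceq\nabla_x^2\psi\preceq2I$. As $\psi(1,M_1)=0$, Itô's formula gives
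$$\mathbb E\,\psi(0,M_0)=\frac12\int_0^1\mathbb E\operatorname{tr}\left[(\sigma^2I-G_t)\nabla_x^2\psi(t,M_t)\right]dt.$$
Half of the trace is at most $\sigma^2$ times the number of eigenvalues of $G_t$ below $\sigma^2$. That number is at most $\exp(\sigma^2)\operatorname{tr}\exp(-G_t)$. By (8) and $\ln(3/2)>2/5$, some value of $M_0$ satisfies $\psi(0,M_0)\le\sigma^2m\exp(-k/5)$. For this value, take $T=(kwV-M_0)/\sigma$. □

## 6 Proximity results by shifting and rounding

### 6.1 Up-or-down rounding

**Theorem 3** *Under Assumption 1, there is $p\in\mathbb R^m$, depending only on $\mathbf K$ and $m$, with the following property. Let $\hat x\in\mathcal S$, and let $\prod_i[l_i,l_i+\delta_i]$, with $0\le\delta_i\le1$, be any box containing $\pi\hat x+p$. Then there is $x'\in\mathcal S$ such that $\pi x'$ is a vertex of the box and*
$$|x'-\hat x|\le C\kappa\log(4\kappa)\sqrt m.$$
*In particular, one can take $x'\in\mathcal S\cap\mathbb M$ with $x_i'\in\{\lfloor\hat x_i+p_i\rfloor,\lceil\hat x_i+p_i\rceil\}$ for all $i\le m$.*

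*Proof* Take $X$ from Proposition 3, and put $Y=27X$, $p=\mathbb EY$ and $Z=54wV-p$. The set $Z$ is compact and convex, and contains $0$. The vectors $v_i=\delta_ie_i$ satisfy $d_{TV}(Y,Y+6v_i)\le1/3$. We claim that
$$\text{for every }\mathcal I\subseteq\{1,\dots,m\}\text{ there are signs with }\textstyle\sum_{i\in\mathcal I}\varepsilon_iv_i\in Z.\tag{9}$$

For a positive integer $N$, round each $Y_i$ down to a multiple of $\delta_i/N$, or of $1/N$ if $\delta_i=0$. This operation commutes with translation by each $6v_i$ and does not increase total variation distance. The rounded vector is finitely supported, so Fact 3 applies to it. Letting $N\to\infty$ along a subsequence on which the signs are constant proves (9).

We finish with the binary rounding argument of Lovász, Spencer and Vesztergombi [10]. Let $y=l+\sum_i\theta_iv_i$, where the $\theta_i\in[0,1]$ are multiples of $2^{-k}$. Apply (9) to the indices for which $\theta_i$ is an odd multiple, and add $2^{-k}\varepsilon_i$ to those $\theta_i$. The coefficients stay in $[0,1]$ and become multiples of $2^{-k+1}$, and the point moves by a vector in $2^{-k}Z$. After $k$ such steps we reach a vertex $z$ with
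$$z-y\in(2^{-k}+\dots+2^{-1})Z\subseteq Z.$$

Since $Z$ is closed and there are finitely many vertices, such a vertex exists for every $y$ in the box. For $y=\pi\hat x+p$ we get $z-\pi\hat x\in54wV$, and (4) completes the proof. □

Because the box is arbitrary, Theorem 3 also applies when the $i$-th discrete variable ranges over any increasing two-sided sequence that is unbounded in both directions and has gaps at most one. For bounded $\kappa$, its order is optimal by Example 2. We do not know whether the factor $\log(4\kappa)$ is needed for large $\kappa$.

### 6.2 Randomized rounding

Consider the following procedure, which requires no knowledge of $\kappa$ or $\Psi$.

1. Draw $N=16(m+1)$ independent uniform points $U_1,\dots,U_N$ of $[-\frac12,\frac12]^m$, and solve
$$\min_{p,t,d_1,\dots,d_N}\left\{|p|^2+t^2:\ d_l\in\mathbf K,\ |d_l|\le t,\ \pi d_l=p+U_l\ \text{ for all }l\right\}.\tag{10}$$
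2. Given $\hat x\in\mathcal S$, obtain $z\in\mathbb Z^m$ by independent rounding of $\pi\hat x+2p$. Solve $\min\{|d|:d\in\mathbf K,\ \pi d=z-\pi\hat x\}$. If this program is feasible, return $\hat x+d$.

Both programs are convex and have $O(m)$ conic constraints. We assume that they are solved exactly, and we do not analyze bit complexity.

**Theorem 4** *Under Assumption 1, with probability at least $1/2$, Step 1 produces a pair $(p,t)$ with both of the following properties.*

*(i)* $\displaystyle t\le C\sqrt m\,\min\left\{\frac1\Psi,\ \ \kappa\log(2m),\ \ \kappa\log(4\kappa)\sqrt{\log(2m)}\right\}.$

*(ii) For every $\hat x\in\mathcal S$, Step 2 returns, with probability at least $1/2$, a point $x'\in\mathcal S\cap\mathbb M$ with $|x'-\hat x|\le2t$.*

*Proof* For $u\in\mathbb R^m$, let
$$\mathcal C(u)=\{(p,t):t\ge0,\ p+u\in\pi(\mathbf K\cap tB^n)\}.$$
These sets are closed and convex. Any finitely many of them intersect, because $V$ has interior points. Thus (10) selects the unique point of least norm in $\bigcap_l\mathcal C(U_l)$. Let $U$ be a further independent uniform point of the cube. We show that each of (i) and (ii) fails with probability at most $1/4$.

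(i) Apply Proposition 1 with $j=O(\log2m)$ and Proposition 4 with $k=O(\log2m)$. The better of the two gives a translate $T$ of $sV$ such that
$$\mathbb E\,\mathrm{dist}(g,T)^2\le\frac1{4Nm},\qquad s\le C\sqrt m\min\left\{\log2m,\ \log(4\kappa)\sqrt{\log2m}\right\}.$$

Let $\varepsilon$ be a uniform sign vector, and let $a=\mathbb E|g_1|>1/2$. For every convex function $\varphi$, Jensen's inequality gives
$$\mathbb E\varphi(U)\le\mathbb E\varphi(a\varepsilon)\le\mathbb E\varphi(g).$$
Taking $\varphi=\mathrm{dist}(\cdot,T)^2$ and using Markov's inequality, we get $\mathbb P(\mathrm{dist}(U,T)>m^{-1/2})\le1/(4N)$.

By Lemma 2, the set $m^{-1/2}B^m\subseteq\mathrm{conv}\{\pm e_i\}$ lies in a translate of $2\sqrt m\,V$. Hence there is a fixed $p_0$ with
$$\mathbb P\left(p_0+U\notin(s+2\sqrt m)V\right)\le\frac1{4N}.$$
So, with probability at least $3/4$, the pair $(p_0,t_0)$ with $t_0=\kappa(s+2\sqrt m)$ is feasible for (10).

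If $\Psi>0$, take a unit vector $d$ with $d+\Psi B^n\subseteq\mathbf K$. Then the pair $p_0=\frac{\sqrt m}{2\Psi}\pi d$, $t_0=\frac{\sqrt m}2(1+1/\Psi)$ is always feasible. For either pair, feasibility implies $|p_0|\le t_0+\sqrt m/2\le2t_0$. The optimal pair therefore has $t\le3t_0$, which proves the bound in (i).

(ii) We use the sampling argument of Calafiore and Campi [3]. Consider the problem with $N+1$ sampled sets, and let $\omega\in\mathbb R^{m+1}$ be its solution. These sets and the open ball of radius $|\omega|$ about the origin have no common point. By Helly's theorem, at most $m+1$ of the sampled sets already have no common point with the ball. Deleting any other sampled set leaves the solution unchanged. By exchangeability,
$$\mathbb P\left((p,t)\notin\mathcal C(U)\right)\le\frac{m+1}{N+1}<\frac1{16}.$$
By Markov's inequality, with probability at least $3/4$ the outcome of Step 1 satisfies
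$$\mathbb P_U\left(p+U\notin\pi(\mathbf K\cap tB^n)\right)\le\tfrac14.\tag{11}$$

Fix such an outcome and any $\hat x\in\mathcal S$. Independent rounding can be realized by letting $z$ be the integer point nearest to $\pi\hat x+2p+U$. The residual $U'=z-(\pi\hat x+2p+U)$ is also uniform on the cube. Apply (11) to both $U$ and $U'$. With probability at least $1/2$, there are $d,d'\in\mathbf K\cap tB^n$ with $\pi d=p+U$ and $\pi d'=p+U'$. Then $d+d'$ is feasible in Step 2 and has norm at most $2t$. □

If $\hat x$ solves (2), the point $x'$ in (ii) has objective value at most $2t|\alpha|$ above the value of (2). For self-dual cones, Theorem 4 gives distance $O(\sqrt{m\log2m})$. By Example 3, this order cannot be improved for independent rounding after a shift that works for all $\hat x$.
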